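\documentclass{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{float}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[parfill]{parskip}

\title{Causal Channels and Confounding Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem*{reftheorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\bz}{\bar{\zeta}}
\newcommand{\Link}{\mathcal{L}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Vout}{V_{\mathrm{out}}}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\begin{abstract}
    We consider discrete causal models on an arbitrary directed acyclic graph, with bounds on the entropies of the variables, and ask how far the effect of controlling a variable can be from what is observed.
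    We show that the answer is a minimum cut. The objects to be cut are not the back-door paths, but loops which leave the controlled variable through the back door and return to it backwards along a causal path.
    If this cut has weight $\gamma$, then the relative entropy between the observed and interventional distributions is at most $\gamma$, any two interventional distributions consistent with the data have Hellinger affinity at least $2^{-\gamma}$, and more than $\gamma$ bits of observed dependence imply a causal effect.
    Conversely, suppose that the bounds are whole numbers of bits and that any covariates we adjust for are parents of the controlled variable.
    Then on every graph we determine exactly the largest relative entropy and the largest dependence which can occur with no causal effect.
    On every graph which allows a direct effect, we also determine the largest diameter of the space of interventional distributions.
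    These quantities can be computed in polynomial time, and Pearl's back-door criterion is the case in which there are no loops.
    In contrast, when several variables are controlled at once, it is undecidable whether the trivial bound on the relative entropy can be attained.
\end{abstract}
\maketitle

\section{Introduction}
The goal of this paper is to determine, for an arbitrary causal graph, what an observational study says about a causal effect when some of the variables in the graph are known to be small.

\subsection{Model and Overview of Results}
Shu \cite{shu} studied a controlled variable $X$, an effect $Z$, and one latent common cause with $k$ values.
The effect of $X$ on $Z$ cannot be identified in that model, but he showed that it cannot be arbitrary.
For instance, if $X$ is uniform and is always observed to equal $Z$, then setting $X$ at random still produces $Z=X$ with probability at least $1/k$.
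So a strong enough correlation does imply causation.

Most causal models have many latent variables. Some of them are small, nothing is known about others, and some lie between $X$ and $Z$.
We give each variable $v$ a budget $c_v \in [0,\infty]$ for its entropy, we allow adjustment for observed covariates, and we ask which number takes the place of $\log k$.

A natural guess is the amount of information that can pass from $X$ to $Z$ along back-door paths. This guess is wrong by an unbounded amount.
In figure \ref{fig:examples}(c) below, let $U$ be uniform on $n$ values, let $X$ copy $U$, let $M_1$ copy $X$, and let $M_2$ be the indicator of $M_1 \neq U$.
Let $Z$ equal $X$ if $M_2=0$, and be uniform on the other $n-1$ values if $M_2 = 1$.
We always observe $Z=X$, and the only back-door path passes through the binary variable $M_2$, which is observed to be constant.
Yet $Z$ is uniform under every intervention on $X$.

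The reason is that $M_2$ detects the intervention, by comparing the value that $X$ was given with the value it would have taken.
Such a comparison needs a path from $X$ through the back door and a causal path from $X$, meeting at the same variable. We call this configuration a \textbf{loop}, and we write $\gamma$ for the least weight of a cut meeting all loops.

We will show that $\gamma$ is the right replacement for $\log k$ in four senses.
Firstly, it is the largest relative entropy between the observed and interventional distributions.
Secondly, it gives the largest diameter of the space of interventional distributions when a direct effect is allowed, and observing more variables does not reduce this worst case.
Thirdly, it is the threshold above which dependence implies causation.
Finally, $2^{-\gamma}$ replaces $1/k$ for perfectly correlated variables.
The upper bounds hold for all budgets, and the matching models exist under the two conditions stated in the abstract.

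\subsection{Layout}
In section \ref{sec:setup}, we discuss earlier work and define the models and the cuts. In section \ref{sec:results}, we state the results.
Section \ref{sec:cut} shows that a cut restricts every model, and section \ref{sec:flow} builds models from a maximum flow.
Section \ref{sec:proofs} combines the two, and section \ref{sec:several} treats several controlled variables.

\section{Background and Setup}
\label{sec:setup}

\subsection{Background}
Pearl's back-door criterion \cite{pearl} gives a graphical condition under which conditioning on $X$ and on some covariates is the same as controlling $X$.
The general identification problem has a complete algorithmic solution \cite{shpitser}.
These results do not use the sizes of the variables, and they do not say how large the error is when their conditions fail.

There is a substantial literature on that error for a single confounder.
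Geiger, Janzing and Sch\"olkopf \cite{geiger} bound causal effects given a bound on the strength of confounding.
Shu \cite{shu} restricts the number of values of the confounder, or its mutual information with $X$.
Jiang, Wei and Kocaoglu \cite{jiang} restrict its entropy, and Breunig \cite{breunig} restricts a conditional mutual information.
Jung and Kang \cite{jung} bound divergences between observed and interventional distributions using only the probability of treatment, in the spirit of Manski's bounds \cite{manski}.
To use a bound on one confounder in a larger graph, one merges a set satisfying the back-door criterion into one variable.
We will see that this can give nothing on graphs where $\gamma$ is small.

For general graphs, Finkelstein et al.\ \cite{finkelstein} bound mutual informations by the entropies of bottleneck variables.
Sullivant, Talaska and Draisma \cite{sullivant} express ranks of covariance matrices as minimum cuts of treks.
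These results measure dependence within one distribution, whereas we compare two distributions, and the example above shows that a different cut is needed.
The relative entropy we use was proposed as a causal quantity by Raginsky \cite{raginsky}.
As far as we know, loops have not been considered before, and the extremal problems below were not solved for general graphs.

Several of our tools are borrowed.
Doubling the vertices of a graph to turn treks into directed paths is from \cite{sullivant}, and our rule at covariates is that of the Bayes-ball algorithm \cite{shachter}.
Lemma \ref{lem:paste} adapts the rectangle property of communication protocols \cite{kushilevitz}.
The extremal models use network coding \cite{ahlswede}, through the argument of Jaggi et al.\ \cite{jaggi}.
The exchange step in lemma \ref{lem:linkages} is a case of a theorem of Kundu and Lawler \cite{kundu}.

\subsection{Graphical Models}
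Let $G$ be a finite directed acyclic graph, whose vertices we call variables. We single out the following:
\begin{enumerate}
    \item $X$ is the controlled variable.
    \item $Z$ is the effect, which is a proper descendant of $X$.
    \item $W$ is a possibly empty set of observed covariates, containing neither $X$ nor any of its descendants.
\end{enumerate}
A proper descendant of $X$ is called \textbf{late}, and a variable other than $X$ which is not late is called \textbf{early}.
A late variable which is neither $Z$ nor an ancestor of $Z$ has no influence on $X$, $Z$ or $W$, so we assume that there are none. In particular, $Z$ has no children.

\begin{figure}[H]
    \centering
    \begin{tikzpicture}[var/.style={draw,circle,minimum size=7.5mm,inner sep=0pt}, arr/.style={-{Latex[length=2.2mm,width=2mm]}}]
        \node[var] (X) at (0,0) {$X$};
        \node[var] (U) at (1.1,1.6) {$U$};
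        \node[var] (Z) at (2.2,0) {$Z$};
        \draw[arr] (U) -- (X); \draw[arr] (U) -- (Z); \draw[arr] (X) -- (Z);
        \node at (1.1,-0.8) {(a)};
        \begin{scope}[xshift=4.4cm]
            \node[var] (X) at (0,0) {$X$};
            \node[var] (Z) at (2.8,0) {$Z$};
            \node[var] (U) at (1.4,1.2) {$U$};
            \node[var] (A) at (0,2.2) {$U_1$};
            \node[var] (B) at (2.8,2.2) {$U_2$};
            \draw[arr] (A) -- (X); \draw[arr] (A) -- (U); \draw[arr] (B) -- (U); \draw[arr] (B) -- (Z);
            \draw[arr] (U) -- (X); \draw[arr] (U) -- (Z); \draw[arr] (X) -- (Z);
            \node at (1.4,-0.8) {(b)};
        \end{scope}
        \begin{scope}[xshift=9.4cm]
            \node[var] (X) at (0,0) {$X$};
            \node[var] (Z) at (2.8,0) {$Z$};
            \node[var] (U) at (0,2.2) {$U$};
            \node[var] (A) at (1.4,1.1) {$M_1$};
            \node[var] (B) at (2.8,2.2) {$M_2$};
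            \draw[arr] (U) -- (X); \draw[arr] (U) -- (B); \draw[arr] (X) -- (A);
            \draw[arr] (A) -- (B); \draw[arr] (B) -- (Z); \draw[arr] (X) -- (Z);
            \node at (1.4,-0.8) {(c)};
        \end{scope}
    \end{tikzpicture}
    \caption{Three graphs with $W=\emptyset$. Graph (a) is the model of \cite{shu}, and (b) is the butterfly graph of \cite{ding}.}
    \label{fig:examples}
\end{figure}

\subsection{Causal Models}
A \textbf{causal model} on $G$ gives each variable $v$ a finite set of values, a noise $E_v$, and a \textbf{mechanism}, which is a function computing $v$ from its parents and $E_v$.
The noises are independent and have finite supports. Any conditional distributions of the variables given their parents can be written in this way.
A value of the noise determines all of the variables, and we call the result an \textbf{observational run}.
If the mechanism of $X$ is replaced by the constant $x$, we get a run under $\Do(x)$.
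We write $P$ and $P_x$ for the two probability distributions.

The \textbf{observational distribution} and the \textbf{interventional distribution} are
\[
    \pi(x,z,w) = P(X=x, Z=z, W=w), \qquad \zeta(z|x,w) = P_x(Z=z \mid W=w),
\]
where we only consider pairs with $\pi(x,w)>0$. To compare them, let
\[
    \bz(x,z,w) = \pi(x,w)\,\zeta(z|x,w).
\]
This is the outcome of a randomized experiment which assigns $X$ with the observed probabilities $\pi(x|w)$.
The \textbf{bias} of the model is the relative entropy
\[
    B = D(\pi \,\|\, \bz) = \sum_{x,z,w} \pi(x,z,w) \log \frac{\pi(z|x,w)}{\zeta(z|x,w)}.
\]
Logarithms are in base 2. Expectations, entropies and mutual informations always refer to $P$.

A \textbf{budget} is a vector $c$ with $c_v \in [0,\infty]$ for each variable $v$, and $c_X<\infty$.
A model \textbf{obeys} $c$ if $H(v) \le c_v$ for all $v$.
It \textbf{strictly obeys} $c$ if each $v$ takes at most $2^{c_v}$ values with positive probability under $P$.
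Following \cite{shu}, we write $I_{\pi}$ for the set of all $\zeta$ arising from models which obey $c$ and have observational distribution $\pi$.

We call the problem \textbf{regular} if
\begin{enumerate}
    \item every covariate in $W$ is a parent of $X$, and
    \item there is a prime $q$ so that every finite $c_v$ is an integer multiple of $\log q$.
\end{enumerate}
The first condition says that $X$ is allowed to depend on the covariates. The second holds when the budgets are whole numbers of bits.
We only use regularity to construct extremal models.

\subsection{Loops and Cuts}
We define a directed graph whose nodes are called \textbf{ports}.
Each variable $v \notin W$ has ports $v\up$ and $v\dn$, and each $v \in W$ has one port $v^{\circ}$.
If $v$ is $X$ or is late, it has a further port $v^*$.
The arcs are the following, whenever the ports named exist:
\begin{enumerate}
    \item $v\up \to v\dn$ for each $v$.
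    \item $v\up \to u\up$, \ $u\dn \to v\dn$, \ $u\dn \to v^{\circ}$, \ $v^{\circ} \to u\up$ and $v^* \to u^*$, for each edge $u \to v$ of $G$.
    \item $u\dn \to v^*$, whenever $u$ and $v$ (possibly equal) are parents of a common late variable.
    \item $Z\dn \to X^*$.
\end{enumerate}
A \textbf{loop} is a directed path from $X\up$ to $X^*$ which avoids $X\dn$. A \textbf{route} is a directed path from $X\up$ to $Z\dn$.

In terms of $G$, a route is a walk from $X$ to $Z$ which is open given $W$.
A loop leaves $X$ through the back door along an open walk.
It then either returns to $X$ against the arrows of a causal path, or it reaches $Z$, where the analyst compares $Z$ with $X$.
Note that no path from $X\up$ contains $v\up$ for a late $v$, and that no path leads from $X\dn$, $v\dn$ or $v^*$, with $v$ late, to a port of an early variable.

Every port of $v$ has weight $c_v$, and $c(C)$ denotes the total weight of a set $C$ of ports. We define
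\[
    \gamma = \min\{c(C) : C \text{ meets every loop}\}, \qquad
    \tau = \min\{c(C) : C \text{ meets every route}\}.
\]
The set $C$ may contain endpoints, so $\gamma \le c_X$ and $\tau \le \min(c_X,c_Z)$. Each number is found by one maximum flow computation.
The number $\tau$ is a weighted form of the trek separation number of \cite{sullivant}. It plays an auxiliary role, limiting how much dependence the graph can produce at all.
If $X \to Z$ is an edge, then $\tau = \min(c_X,c_Z)$.

\section{Results in Detail}
\label{sec:results}

\subsection{The Largest Bias}
Our main result is a max-flow min-cut theorem for confounding.

\begin{reftheorem}(Theorem \ref{thm:bias})
    Every model which obeys $c$ has $B \le \gamma$.
    If the problem is regular, then some model which strictly obeys $c$ has $B=\gamma$.
\end{reftheorem}

There is a loop exactly when some route avoids $X\dn$, that is, when some back-door path is open given $W$.
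So for positive budgets, $\gamma=0$ is the back-door criterion.

For the graphs in figure \ref{fig:examples}, suppose that $c_{U_1}=c_{U_2}=\infty$ in (b) and $c_U=\infty$ in (c). Then
\[
    \text{(a)}\;\; \gamma = \min(c_X, c_U), \qquad
    \text{(b)}\;\; \gamma = \min(c_X, 2c_U), \qquad
    \text{(c)}\;\; \gamma = \min(c_X, c_{M_1}+c_{M_2}).
\]
The relevant cuts in (b) and (c) are $\{U\up,U\dn\}$ and $\{M_1^*, M_2\dn\}$.
In both graphs the bias is bounded independently of the size of $X$, although every set satisfying the back-door criterion contains an unrestricted variable.
In (c), the bound depends on $M_1$, which lies on no back-door path.

\textbf{Remark:} In all of our extremal models, $X$ and each early variable $v$ have at most $2^{c_v}$ values in total.
Each late variable has at most $2^{c_v+1}$, the additional values being used only under intervention.
So if we restrict the total number of values of $v$ to an arbitrary $k_v \ge 2$, as in \cite{shu}, the upper bounds apply with $c_v=\log k_v$, and the constructions apply after each budget is lowered by less than two bits.

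\textbf{Remark:} The first regularity condition cannot be removed.
Consider the graph $X \leftarrow U_1 \to W \leftarrow U_2 \to Z$ together with the edge $X \to Z$, where $c_Z=0$ and the other budgets are 1. Then $\gamma=1$.
But $X$ and $U_2$ are independent, so controlling $X$ shows $Z$ no new pair of values, $Z$ remains constant, and $B=0$.
We do not determine the largest bias on graphs which violate this condition.

\subsection{The Diameter of $I_{\pi}$}
The bias is the error of one particular estimate of $\zeta$. We may also ask how large the set of possible answers is, and whether it helps to observe more variables.

Let $O$ be a set of variables containing $X$, $Z$ and $W$. Define
\[
    \aff(O) = \inf \sum_{x,z,w} \sqrt{\bz(x,z,w)\,\bz'(x,z,w)},
\]
where the infimum is over pairs of models which obey $c$ and give the same joint distribution to $O$.
If nothing else is observed, then $1-\aff(O)$ is the largest squared Hellinger diameter of a set $I_{\pi}$.
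Let $\gamma_0$ be the value of $\gamma$ after $c_Z$ is changed to 0.

\begin{reftheorem}(Theorem \ref{thm:diameter})
    We have $\aff(O) \ge 2^{-\gamma}$, and $\aff(O) \ge 2^{-\gamma_0}$ if $O$ contains every variable.
    If the problem is regular, then $\aff(O) \le 2^{-\gamma_0}$.
    Moreover, $\gamma_0 \le \gamma \le \gamma_0 + c_Z$, and $\gamma_0=\gamma$ if $X \to Z$ is an edge.
\end{reftheorem}

In particular, for a regular problem which allows a direct effect, $\aff(O)=2^{-\gamma}$ whatever $O$ is.
This does not conflict with the identification results of \cite{shpitser}, because we do not assume that the observed distribution is strictly positive.

\subsection{Correlation Without Causation}
Say that $\zeta$ is \textbf{independent of $X$} if for each $w$, the distribution $\zeta(\cdot|x,w)$ is the same for all $x$.

\begin{reftheorem}(Theorem \ref{thm:null})
    If a model obeys $c$ and $\zeta$ is independent of $X$, then
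    \[
        I(X;Z|W) \le \min(\gamma,\tau).
    \]
    If the problem is regular, then equality holds for some such model, which strictly obeys $c$.
\end{reftheorem}

Every model which obeys $c$ has $I(X;Z|W)\le\tau$, by lemma \ref{lem:upper}. So regular problems fall into two classes.
If $\gamma \ge \tau$, then even the strongest dependence that the graph allows can occur with no causal effect.
If $\gamma<\tau$, then any dependence above $\gamma$ bits proves that there is an effect, and this threshold cannot be lowered.

\subsection{Perfect Channels and Linear Functionals}
As in \cite{shu}, we call $\pi$ a \textbf{perfect channel} if $Z=X$ with probability 1.
The next result also gives linear inequalities which are valid on every graph.

\begin{reftheorem}(Theorem \ref{thm:perfect})
    If $\pi$ is a perfect channel, then every $\zeta \in I_{\pi}$ satisfies
    \[
        \sum_{x,w} \pi(x,w)\,\zeta(x|x,w) \ge 2^{-\gamma}.
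    \]
    If the problem is regular and $\tau=c_X$, then equality is attained with $X$ uniform on $2^{c_X}$ values.
    For any model which strictly obeys $c$, perfect or not, and any function $\ell \ge 0$,
    \[
        \sum_{x,z,w} \ell(x,z,w)\,\bz(x,z,w) \ge 2^{-\gamma} \Big(\sum_{x,z,w} \ell(x,z,w)^{1/3}\,\pi(x,z,w)\Big)^3.
    \]
\end{reftheorem}

For example, suppose that the budget is strictly obeyed and $Z=X$ is observed with probability $1-\epsilon$. Then $Z=X$ holds in the experiment with probability at least $(1-\epsilon)^3 2^{-\gamma}$.
For graph (a) with $X$ uniform and the same error rate for each $x$, the bound in \cite{shu} has the better factor $1-\epsilon$.
If $U$ has $k$ values, then the factor $1/k$ of that bound becomes $1/k^2$ in graph (b).

\subsection{Several Controlled Variables}
The bias is defined in the same way when $X=(X_1,\dots,X_n)$ is a tuple of variables which are controlled together. Here we take $W=\emptyset$.
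One always has $B \le H(X)$.

\begin{reftheorem}(Theorem \ref{thm:several})
    The following problem is undecidable.
    Given $G$, variables $X_1,\dots,X_n,Z$, and numbers $m_v \in \{0,1\}$ with $m_{X_i}=1$, decide whether for some integer $k \ge 2$ there is a model which strictly obeys the budget $c_v = m_v\log k$ and has $B = n \log k$.
\end{reftheorem}

For $n=1$, theorem \ref{thm:bias} solves this problem in polynomial time. So the restriction to one controlled variable is essential.

\section{Bounds From a Cut}
\label{sec:cut}
Along with relative entropy, we will use
\[
    J(P\,\|\,Q) = \sum_{\omega : P(\omega)>0} P(\omega)^{3/2}\,Q(\omega)^{-1/2}.
\]
By convexity, neither $D$ nor $J$ increases when the same map is applied to both distributions. We refer to this as data processing.
For random variables $\alpha$ and $\beta$, let
\[
    \Lambda = \frac{P(\alpha,\beta,W)\,P(W)}{P(\alpha,W)\,P(\beta,W)}.
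\]
Then $I(\alpha;\beta|W) = \E\log\Lambda$, and we let $J(\alpha;\beta|W) = \E\sqrt{\Lambda}$.

\begin{lemma}\label{lem:factor}
    Let $\Phi(\alpha,w)$ and $\Psi(\beta,w)$ be nonnegative functions with $\sum_{\alpha,\beta,w}\Phi(\alpha,w)\Psi(\beta,w)=1$.
    Suppose that on the support of $P$ we have $P(\alpha,\beta,w) = \kappa(\alpha,\beta)\,\Phi(\alpha,w)\Psi(\beta,w)$.
    Then $\E\sqrt{\Lambda/\kappa} \le 1$.
\end{lemma}
\begin{proof}
    Let $\Psi(w)=\sum_{\beta}\Psi(\beta,w)$. On the support of $P$,
    \[
        \frac{\Lambda}{\kappa} = \frac{\Phi(\alpha,w)\Psi(w)}{P(\alpha,w)} \cdot \frac{\Psi(\beta,w)P(w)}{\Psi(w)P(\beta,w)}.
    \]
    The first factor has expectation at most $\sum_{\alpha,w}\Phi(\alpha,w)\Psi(w)=1$. The second has expectation at most $\sum_w P(w)=1$.
    The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Two Sides of a Cut}
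Fix a model, a topological order of $G$, and a set of ports $C$. We treat two cases together.
\begin{enumerate}
    \item In the \textbf{route case}, $C$ meets every route and $X\up \notin C$.
    \item In the \textbf{loop case}, $C$ meets every loop and contains no port of $X$. In this case we delete $X\dn$ from the graph of ports.
\end{enumerate}
A port is \textbf{reached} if some path from $X\up$ to it contains no port of $C$.
Let $A$ be the set of variables $v$ for which $v\up$ or $v^{\circ}$ is reached. Then $A$ contains $X$ and no late variable.
Call $v$ \textbf{exposed} if it has a port $v\dn$ which is reached.
In both cases $Z$ is not exposed, and in the loop case neither is $X$.

We split the noise into $a=(E_v)_{v\in A}$ and $b=(E_v)_{v \notin A}$.
Let $s$ be the tuple of variables $v$ with $v\up \in C$, and let $s'$ be the tuple of variables with a port of any other kind in $C$. Finally, let
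\[
    Y = (b,s',W).
\]

\begin{lemma}\label{lem:sides}
    \
    \begin{enumerate}
        \item In observational runs, each $v \in A$ is a function of $a$, $s$ and the covariates preceding $v$.
        \item Let $v$ be either a covariate outside $A$, or a variable outside $W$ which is not exposed.
        In observational runs, $v$ is a function of $b$, $s'$ and the covariates preceding $v$, except that in the loop case the value of $X$ is a further argument when $v$ is not early.
        In the loop case, the same functions are valid under every intervention on $X$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We use induction along the topological order.

    Let $v \in A$, so that $E_v$ is part of $a$. If $u \notin W$ is a parent of $v$, then an arc leads from a reached port of $v$ to $u\up$.
    So either $u\up \in C$ and $u$ is part of $s$, or else $u \in A$. This proves the first claim.

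    The second claim is trivial for $X$ in the loop case, and for any $v$ whose port $v\dn$ or $v^{\circ}$ is in $C$.
    Otherwise, this port is neither reached nor in $C$, so no port with an arc into it is reached.
    Hence $v \notin A$, so that $E_v$ is part of $b$, and no parent of $v$ is exposed.
    Now apply the mechanism of $v$ and the induction hypothesis. In the loop case, this argument never uses the mechanism of $X$.
\end{proof}

\begin{lemma}\label{lem:dependence}
    If the model obeys $c$, then $I(X;Y|W) \le c(C)$. If it strictly obeys $c$, then $J(X;Y|W) \le 2^{c(C)/2}$.
\end{lemma}
\begin{proof}
    Lemma \ref{lem:sides} gives an equation for each covariate, and none of these equations has $X$ as a further argument.
    Extend the functions in these equations arbitrarily to all values of their arguments.
    Let $p$ and $p'$ be probability distributions which are positive on the supports of $s$ and $s'$, and let
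    \begin{align*}
        \Phi((a,s),w) &= P(a)\,p(s)\,1[w \text{ satisfies the equations for } W \cap A],\\
        \Psi((b,s'),w) &= P(b)\,p'(s')\,1[w \text{ satisfies the equations for } W \setminus A].
    \end{align*}
    The equations are triangular, so for each $(a,s,b,s')$ exactly one $w$ satisfies all of them. Hence $\sum\Phi\Psi=1$.
    On its support, $P(a,s,b,s',w) = P(a)P(b)$.
    So lemma \ref{lem:factor} applies to $\alpha=(a,s)$ and $\beta=(b,s')$, with $\kappa = 1/(p(s)p'(s'))$.

    If $p$ and $p'$ are the distributions of $s$ and $s'$, then Jensen's inequality gives
    \[
        I(\alpha;\beta|W) \le \E\log\kappa = H(s)+H(s') \le c(C).
    \]
    If the model strictly obeys $c$, let $p$ and $p'$ be uniform on the supports. Then $\kappa \le 2^{c(C)}$, so $J(\alpha;\beta|W) \le 2^{c(C)/2}$.
    Since $X$ is a function of $(\alpha,W)$ and $Y=(\beta,W)$, data processing completes the proof.
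\end{proof}

\subsection{Passing to Interventions}
So far, we have only bounded dependence under $P$. The next lemma compares $P$ with $P_x$, and it is the place where the return half of a loop is needed.

\begin{lemma}\label{lem:paste}
    In the loop case, if $P(X=x,Y=y)>0$, then $P_x(Y=y) \ge P(Y=y)$.
\end{lemma}
\begin{proof}
    Call $v$ \textbf{driven} if it has a port $v^*$ from which some path to $X^*$ contains no port of $C$.
    So $X$ is driven, and early variables are not.
    No late variable has both an exposed parent $u$ and a driven parent $u'$, because the arc $u\dn \to (u')^*$ would complete a loop avoiding $C$.

    The value $y$ fixes $b$. Consider three runs:
    \begin{enumerate}
        \item any observational run with $Y=y$, whose noise we call $(a,b)$;
        \item an observational run with $Y=y$ and $X=x$, whose noise we call $(a',b)$;
        \item the run with noise $(a,b)$ under $\Do(x)$.
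    \end{enumerate}
    It suffices to show that $Y=y$ in the third run, since the event that $Y=y$ without intervention is then contained in the event that $Y=y$ under $\Do(x)$.
    Write $v_1,v_2,v_3$ for the values of $v$ in the three runs. We claim that
    \[
        v_3=v_1 \text{ if $v$ is not driven}, \qquad v_3=v_2 \text{ if $v$ is not exposed}.
    \]
    If $v$ is early, then $v_3=v_1$. If it is also not exposed, then it is determined by $y$ by lemma \ref{lem:sides}, so $v_1=v_2$.
    The claim holds for $X$, which is driven and equals $x$ in the last two runs.

    Now let $v$ be late, and assume the claim for its parents. Its noise is part of $b$, and so is the same in all three runs.
    Therefore $v_3=v_1$ if $v$ has no driven parent, and $v_3=v_2$ if it has no exposed parent. At least one of these alternatives holds.
    If $v\dn$ or $v^*$ is in $C$, then $v$ is part of $Y$, so $v_1=v_2$, and all three values agree.
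    If neither port is in $C$, then a driven parent makes $v$ driven and an exposed parent makes $v$ exposed, so the claim holds again.

    Along the way we have seen that $v_3=v_1$ for every early variable, and for every late variable in $s'$. Thus $Y=y$ in the third run.
\end{proof}

\begin{lemma}\label{lem:upper}
    If a model obeys $c$, then $D(\pi\,\|\,\bz) \le \gamma$ and $I(X;Z|W) \le \tau$.
    If it strictly obeys $c$, then $J(\pi\,\|\,\bz) \le 2^{\gamma/2}$.
\end{lemma}
\begin{proof}
    Let $C$ be a minimum cut for routes. If $X\up \in C$, then $I(X;Z|W) \le H(X) \le \tau$.
    Otherwise, $Z$ is a function of $Y$ by lemma \ref{lem:sides}, and lemma \ref{lem:dependence} gives the same bound.

    Now let $C$ be a minimum cut for loops, and suppose first that it contains a port of $X$, so that $\gamma \ge c_X$.
    An observational run with $X=x$ is also a run under $\Do(x)$. Hence $\pi(x,z,w) \le \pi(w)\zeta(z|x,w)$, or
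    \begin{equation}\label{eq:manski}
        \frac{\pi(x,z,w)}{\bz(x,z,w)} \le \frac{1}{\pi(x|w)}.
    \end{equation}
    This gives $D(\pi\|\bz) \le H(X|W) \le c_X$. In the strict case, it also gives $J(\pi\|\bz)^2 \le \E[1/\pi(X|W)] \le 2^{c_X}$.

    Otherwise, we are in the loop case. Let
    \[
        Q(x,y) = \pi(x|w)\,P_x(Y=y),
    \]
    where $w$ is the last component of $y$. This is a probability distribution, because interventions do not change the distribution of $W$.
    By lemma \ref{lem:sides}, there is one function $z(x,y)$ which computes $Z$ with or without intervention.
    The map $(x,y) \mapsto (x,z(x,y),w)$ therefore sends the distribution of $(X,Y)$ to $\pi$, and sends $Q$ to $\bz$.
    By lemma \ref{lem:paste}, whenever $P(x,y)>0$,
    \[
        \frac{P(x,y)}{Q(x,y)} \le \frac{P(x,y)}{\pi(x|w)P(y)}.
    \]
    Data processing now gives $D(\pi\|\bz) \le I(X;Y|W)$ and $J(\pi\|\bz) \le J(X;Y|W)$, and we conclude by lemma \ref{lem:dependence}.
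\end{proof}

\section{Models From a Flow}
\label{sec:flow}
In this section, the problem is regular. Let $\F$ be the field with $q$ elements.
Replacing each infinite budget by $c_X$ changes neither $\gamma$ nor $\tau$, since both are at most $c_X$. So we may write
\[
    c_v = m_v\log q, \qquad \gamma = g\log q, \qquad \tau = h\log q,
\]
where $m_v$, $g$ and $h$ are integers.
Our plan is to turn $g$ loops into $g$ linear equations, which always hold in observational runs, and hold with probability $q^{-g}$ under intervention.
At the same time, $Z$ has to receive up to $h$ field elements of information about $X$, through the same variables.

\subsection{Linear Codes}
A \textbf{linkage} is a set of node-disjoint directed paths, where a path may be a single node.
Let $N$ be a directed acyclic graph with a coefficient in $\F$ on each arc. Let $\Link$ be a linkage in a subgraph $N'$, whose initial nodes have no incoming arcs in $N'$.
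Put arbitrary values on these initial nodes, and let every other node of $N'$ take the weighted sum of its in-neighbors in $N'$, an empty sum being 0.
We say that $\Link$ is \textbf{invertible in $N'$} if the resulting linear map from initial values to terminal values is a bijection.

\begin{lemma}\label{lem:code}
    For each $i$, let $\Link_i$ be such a linkage in a subgraph $N_i$ of $N$.
    Suppose that each node is a non-initial node of at most two of the $\Link_i$.
    Then there is one choice of coefficients for which every $\Link_i$ is invertible in $N_i$.
\end{lemma}
\begin{proof}
    We follow \cite{jaggi}. Put a marker on the initial node of each path.
    We process the nodes in topological order, choosing the coefficients on the incoming arcs, and moving a marker to the current node when that node is next on its path.
    We maintain that, for each $i$, the values in $N_i$ of the marked nodes of $\Link_i$ are linearly independent forms in the initial values.

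    Suppose that the current node $u$ follows $u'$ on a path of $\Link_i$, and let $\lambda$ be the vector of coefficients on the arcs into $u$.
    Independence is lost exactly when the form at $u$ lies in the span of the marked forms on the other paths of $\Link_i$.
    The vectors $\lambda$ for which this happens form a subspace. It is proper, since it does not contain the unit vector at $u'$.
    A vector space is never a union of two proper subspaces, so some $\lambda$ works for all $i$.
\end{proof}

Split each variable $v$ into a set $\hat v$ of $m_v$ \textbf{symbols}, and join every symbol of $u$ to every symbol of $v$ for each edge $u \to v$.
Let $\hat W$ be the set of symbols of covariates.
Each symbol has the same kinds of ports as its variable. Arcs of the first type join the two ports of one symbol, and the other arcs join the corresponding ports of all symbols of the variables concerned.

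A family of paths in the original graph of ports is \textbf{feasible} if it uses each port of each $v$ at most $m_v$ times.
By the integral max-flow min-cut theorem \cite{schrijver}, the largest feasible families of loops and of routes have sizes $g$ and $h$.
A feasible family lifts to a linkage on the ports of symbols.
Indeed, at each $v$, first give a separate symbol to each path using the arc $v\up \to v\dn$. Then, at each port of $v$, give the remaining paths distinct symbols not yet used at that port.

Call a set $F$ of early symbols outside $\hat W$ \textbf{readable} if there is a linkage, using only ports of early symbols, which starts at ports $u\up$ of symbols of parents of $X$ and ends at the ports $f\dn$ for $f \in F$.
In any directed graph, the sets of terminal nodes of linkages starting in a fixed set are the independent sets of a matroid, called a gammoid \cite[Chapter 39]{schrijver}.
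So the readable sets are the independent sets of a matroid.

\begin{lemma}\label{lem:early}
    If $F$ is readable, then there are mechanisms for the early variables, with each $v$ taking values in $\F^{\hat v}$, so that the vector of values on $F$ is uniform, is independent of $W$, and is a function of the parents of $X$.
\end{lemma}
\begin{proof}
    Take a linkage showing that $F$ is readable, and let $R$ be the set of symbols at which it starts.
    Break its paths at the ports of $\hat W$.
    Each piece climbs through upward ports, crosses exactly one arc $u\up \to u\dn$, and descends through downward ports. Call $u$ the top of the piece.
    Let $T$ consist of all tops and all symbols in $\hat W$ that were not visited.

    The reversed climbing parts, with one-node paths at the unvisited symbols of $\hat W$, form a linkage of symbols from $T$ onto $R \cup \hat W$.
    In the same way, the descending parts give a linkage from $T$ onto $F \cup \hat W$.
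    Every node of $T$ is initial in both linkages, so we may delete the arcs entering $T$ from the graph of early symbols.
    Choose coefficients by lemma \ref{lem:code}, and give the nodes of $T$ independent uniform values.

    The values on $F \cup \hat W$ are then jointly uniform, and the values on $R \cup \hat W$ determine all other values.
    Since the problem is regular, all symbols in $R \cup \hat W$ belong to parents of $X$.
\end{proof}

\subsection{Combining Loops With Routes}
Let $N$ be the following directed acyclic graph.
Its \textbf{inputs} are the symbols of $X$ and the early symbols outside $\hat W$, and they have no incoming arcs.
Each symbol of a late variable receives arcs from all symbols of its parents outside $W$.
A \textbf{probe} at a late variable $v$ is an additional node with these same incoming arcs, and with no outgoing arcs.
It stands for a quantity which the mechanism of $v$ computes but does not store.

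\begin{lemma}\label{lem:linkages}
    There are an integer $0 \le d \le \min(g,h)$, a readable set $F$ of size $g$, and a set $\Theta$ of $g-d$ probes, so that the following hold in $N$.
    \begin{enumerate}
        \item There is a linkage $\Link_1$ from $F$ onto $\Theta$ and $d$ symbols of $Z$. No linkage from $F$ to $\hat Z$ has more than $d$ paths.
        \item For each $0 \le e \le h-d$, there is a linkage $\Link_2$ into $\hat Z$, with $d$ paths from $F$ and $e$ paths from $\hat X$.
        \item There is a linkage $\Link_3$ from a subset of $\hat X$ onto $\Theta$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Lift a feasible family of $g$ loops. Each loop visits ports of early symbols, and the last of these has the form $f\dn$. These symbols $f$ form a readable set $F_1$ of size $g$.
    A loop which does not use $Z\dn \to X^*$ uses an arc $u\dn \to v^*$ of the third type, and we add a probe for it at a common late child of $u$ and $v$.
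    Let $\Theta_1$ be the set of these probes.
    The downward ports from $f\dn$ onwards give a linkage in $N$ from $F_1$ into $\Theta_1 \cup \hat Z$.
    The starred ports, read backwards, give a linkage from a subset of $\hat X$ onto $\Theta_1$.

    Separately, lift a feasible family of $h$ routes. Those which avoid $X\dn$ give a readable set $F_2$ in the same way.
    The final parts of all $h$ routes give a linkage of size $h$ in $N$ from $F_2 \cup \hat X$ to $\hat Z$.
    Appending $X^*$ to the routes which avoid $X\dn$ gives a feasible family of loops, so $|F_2| \le g$.

    Give each arc of $N$ its own indeterminate. Let $\mathsf{M}$ be the matrix with rows $\Theta_1 \cup \hat Z$ and a column for each input, whose entries are the sums, over paths from the column to the row, of the products of the indeterminates.
    By Lindstr\"om's lemma \cite{lindstrom} (see also \cite[Lemma 3.3]{sullivant}), a square submatrix of $\mathsf{M}$ is nonsingular exactly when its columns are linked onto its rows.
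    In particular, the columns $F_1$ are independent.

    Among readable sets of size $g$ with independent columns, choose $F$ to maximize $|F \cap F_2|$.
    We claim that each column $f \in F_2$ is in the span of the columns $F$. Suppose that $f$ is not.
    If $F \cup \{f\}$ is readable, choose any $f' \in F \setminus F_2$, which exists because $|F_2| \le |F|$ and $f \notin F$.
    Otherwise, $F \cup \{f\}$ contains a unique circuit of the matroid. This circuit is not contained in the readable set $F_2$, and we choose $f'$ in it outside $F_2$.
    In both cases, replacing $f'$ by $f$ gives a readable set with independent columns, which contradicts the choice of $F$.
    It follows that the submatrix $\mathsf{M}[\hat Z, F \cup \hat X]$ has rank at least $h$.

    Let $d$ be the rank of $\mathsf{M}[\hat Z,F]$.
    Extend $d$ independent rows of this submatrix to a row basis of $\mathsf{M}[\Theta_1 \cup \hat Z,F]$. The $g-d$ new rows are probes, and we let $\Theta$ consist of these.
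    This gives the first claim, and the third holds because $\Theta \subseteq \Theta_1$.
    Extending $d$ independent columns of $\mathsf{M}[\hat Z,F]$ by $e$ columns from $\hat X$ gives the second claim.
    Finally, $F$ is readable and $d \le g \le m_X$, so $d$ disjoint paths from $F$ to $\hat Z$ extend to a feasible family of $d$ routes. Hence $d \le h$.
\end{proof}

\subsection{The Construction}
We can now specify every mechanism except that of $Z$.

\begin{lemma}\label{lem:model}
    Let $d$ be as in lemma \ref{lem:linkages}, let $0 \le e \le h-d$, and put $t=g-d$ and $p=\max(t,e)$.
    There are mechanisms for the variables other than $Z$ which strictly obey the budget, and vectors $\theta \in \F^t$ and $\sigma \in \F^d$ defined in each run, with the following properties.
    \begin{enumerate}
        \item $X=(x_1,x_2)$ is uniform on $\F^p \times \F^d$ and is independent of $W$.
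        \item In observational runs, $\theta=0$ and $\sigma=x_2$. Under every intervention on $X$, the pair $(\theta,\sigma)$ is uniform and is independent of $W$.
        \item With or without intervention, one fixed function of the parents of $Z$ computes
        \[
            \phi = 1[\theta \neq 0], \qquad z_1 = K_1x_1 \in \F^e, \qquad z_2 = \sigma + K_2x_1 \in \F^d.
        \]
        Here $K_1$ and $K_2$ are linear maps, and $K_1$ is surjective. If $e \ge t$, then $K_1$ is the identity and $K_2=0$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Take $F$, $\Theta$ and the three linkages from lemma \ref{lem:linkages}. Remove the early inputs outside $F$ from $N$.
    All symbols of $X$ have the same out-neighbors, so we may assume that $\Link_2$ and $\Link_3$ use the first $e$ and the first $t$ of them, respectively. Remove all but the first $p$ symbols of $X$ from $N$.

    A node may lie on all three linkages, so we first separate $\Link_1$ from $\Link_2$.
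    By Menger's theorem, some set $S$ of $d$ nodes meets every path from $F$ to $\hat Z$.
    Any $d$ disjoint paths from $F$ to $\hat Z$ contain exactly one node of $S$ each, and so the other paths of $\Link_1$ and $\Link_2$ avoid $S$.
    Let $\Vin$ be the set of nodes which can be reached from $F$ by a path avoiding $S$, and let $\Vout$ be the complement of $\Vin \cup S$.
    No arc goes from $\Vin$ to $\Vout$. The symbols of $X$ lie in $\Vout$, and so does every node with a path to $\hat Z$ avoiding $S$.

    Let $N_1$ be the subgraph induced on $\Vin \cup S$. Stopping the paths of $\Link_1$ at $S$ gives a linkage in $N_1$ from $F$ onto $\Theta \cup S$.
    Let $N_2$ be the subgraph induced on $\Vout \cup S$, with the arcs into $S$ removed.
    Removing the parts of $\Link_2$ before $S$ gives a linkage in $N_2$ from $S$ and the first $e$ symbols of $X$ into $\hat Z$.
    No node is non-initial in both of these linkages.
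    So lemma \ref{lem:code} gives coefficients for which they are invertible in $N_1$ and $N_2$, and $\Link_3$ is invertible in $N$.

    Evaluate all of $N$ with these coefficients, with values $f \in \F^g$ on $F$ and $x_1 \in \F^p$ on the symbols of $X$.
    Let $\theta(f,x_1)$ and $\sigma(f,x_1)$ be the vectors of values on $\Theta$ and $S$. We record three facts.
    \begin{enumerate}
        \item[(i)] For each $x_1$, the map $f \mapsto (\theta,\sigma)$ is a bijection.
        To see this, suppose that $x_1$, $\theta$ and $\sigma$ are all 0. Then all values on $\Vout$ vanish, so the values on $\Vin \cup S$ agree with those computed in $N_1$. Hence $f=0$, and (i) follows by linearity.
        \item[(ii)] For each $f$, the map $x_1 \mapsto \theta$ is surjective, because $\Link_3$ is invertible.
        \item[(iii)] The values at the ends of $\Link_2$ are a linear function of $(x_1,\sigma)$, because no arc goes from $\Vin$ to $\Vout$.
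        This function is a bijection when $x_1$ is supported on the first $e$ coordinates.
        Composing with the inverse of that bijection gives a pair $(K_1x_1,\sigma+K_2x_1)$, with $K_1$ and $K_2$ as in the statement.
    \end{enumerate}

    We now define the mechanisms. The early variables follow lemma \ref{lem:early}, so that $f$ is uniform and independent of $W$.
    The mechanism of $X$ computes $f$ from its parents, chooses $x_1$ uniformly among the solutions of $\theta(f,x_1)=0$, and sets $x_2=\sigma(f,x_1)$.
    This is within budget, since $p+d=\max(g,d+e) \le m_X$.
    Each late variable $v \neq Z$ stores the values of its $m_v$ symbols and one flag.
    The flag is 1 exactly when a probe at $v$ is nonzero or a late parent of $v$ has flag 1.
    All flags are 0 in observational runs, so these variables strictly obey the budget.

    By (ii), given $W$, the pair $(f,x_1)$ is uniform on the kernel of $\theta$.
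    By (i), the map $(f,x_1) \mapsto (x_1,\sigma)$ is a bijection from this kernel to $\F^p \times \F^d$. This proves the first property.
    Interventions do not change $f$ or $W$, so (i) also proves the second.
    The mechanism of $Z$ can evaluate its own symbols and probes, and every other late variable passes its flag on to $Z$. Together with (iii), this proves the third.
\end{proof}

\section{The Space of Interventional Distributions}
\label{sec:proofs}
Each upper bound will follow from lemma \ref{lem:upper}, and each extremal model from a choice of the mechanism of $Z$ in lemma \ref{lem:model}.
In these models, $Z$ takes at most $q^{d+e} \le 2^{\tau} \le 2^{c_Z}$ values in observational runs, so the whole budget is strictly obeyed.

\begin{theorem}\label{thm:bias}
    Every model which obeys $c$ has $B \le \gamma$.
    If the problem is regular, then some model which strictly obeys $c$ has $B=\gamma$.
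\end{theorem}
\begin{proof}
    The bound is part of lemma \ref{lem:upper}.
    For equality, apply lemma \ref{lem:model} with $e=0$, and let $Z=(z_2,\phi)$.
    When $X=(x_1,x_2)$ is observed, $Z$ equals $(x_2+K_2x_1,0)$.
    Under $\Do(x_1,x_2)$, it takes this value exactly when $\theta=0$ and $\sigma=x_2$, which has probability $q^{-g}$ given any value of $W$.
    Hence $B=g\log q=\gamma$.
\end{proof}

\begin{theorem}\label{thm:diameter}
    We have $\aff(O) \ge 2^{-\gamma}$, and $\aff(O) \ge 2^{-\gamma_0}$ if $O$ contains every variable.
    If the problem is regular, then $\aff(O) \le 2^{-\gamma_0}$.
    Moreover, $\gamma_0 \le \gamma \le \gamma_0 + c_Z$, and $\gamma_0=\gamma$ if $X \to Z$ is an edge.
\end{theorem}
\begin{proof}
    Two models which agree on $O$ have the same $\pi$. If their biases are $B$ and $B'$, then by Jensen's inequality,
    \[
        \sum \sqrt{\bz\,\bz'} \ge \sum_{\pi>0} \pi\,\frac{\sqrt{\bz\,\bz'}}{\pi} \ge 2^{-(B+B')/2} \ge 2^{-\gamma}.
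    \]

    Suppose that the models agree on the joint distribution of all variables.
    Call a tuple of values for the parents of a late variable familiar if it has positive probability under $P$.
    The two mechanisms of that variable produce the same distribution on each familiar tuple.
    So the runs of the randomized experiment in which all late variables receive familiar tuples contribute the same measure to $\bz$ and $\bz'$. The affinity is at least the mass of this measure.
    In the first model, add to each late variable a flag recording whether it or a late ancestor received an unfamiliar tuple, and replace $Z$ by its flag.
    The new model obeys the budget with $c_Z=0$, and its interventional distribution $\zeta_0$ satisfies $\E\log \zeta_0(0|X,W) \ge -\gamma_0$ by theorem \ref{thm:bias}.
    The mass in question is $\E\,\zeta_0(0|X,W)$, which is therefore at least $2^{-\gamma_0}$.

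    If the problem is regular, apply lemma \ref{lem:model} to the budget with $c_Z=0$. Then $d=e=0$ and $q^{-t}=2^{-\gamma_0}$.
    The two choices $Z=\phi$ and $Z=2\phi$ give the same observational runs.
    Their interventional distributions share only the value $Z=0$, to which both give probability $2^{-\gamma_0}$. So their affinity is $2^{-\gamma_0}$.

    Finally, $Z\dn$ is the only port of $Z$ which can lie on a loop, so $\gamma_0 \le \gamma \le \gamma_0+c_Z$.
    If $X \to Z$ is an edge, then any loop ending in $u\dn \to Z\dn \to X^*$ can be shortened using the arc $u\dn \to X^*$. So $Z\dn$ can be removed from any cut.
\end{proof}

\begin{theorem}\label{thm:null}
    If a model obeys $c$ and $\zeta$ is independent of $X$, then $I(X;Z|W) \le \min(\gamma,\tau)$.
    If the problem is regular, then equality holds for some such model, which strictly obeys $c$.
\end{theorem}
\begin{proof}
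    If $\zeta(z|x,w)=\zeta(z|w)$, then
    \[
        B = I(X;Z|W) + \sum_w \pi(w)\,D\big(\pi(\cdot|w)\,\|\,\zeta(\cdot|w)\big) \ge I(X;Z|W),
    \]
    where the relative entropies compare distributions of $Z$. The bound follows from lemma \ref{lem:upper}.

    For equality, apply lemma \ref{lem:model} with $e=\min(g,h)-d$, so that $e \le t$. Let
    \[
        Z = (z_1+\phi\,\xi,\; z_2),
    \]
    where $\xi \in \F^e$ is the noise of $Z$. If $t=0$, then $e=0$ and there is nothing to choose. Otherwise, let $\xi$ have the distribution
    \[
        \Pr(\xi=u) = \frac{q^{-e}-q^{-t}\,1[u=0]}{1-q^{-t}},
    \]
    which is nonnegative because $e \le t$.
    Under any intervention and given any value of $W$, we have $\phi=0$ with probability $q^{-t}$, so $\phi\,\xi$ is uniform. Also, $\sigma$ is uniform and independent of $\phi\,\xi$.
    Hence $Z$ is uniform, and $\zeta$ is independent of $X$.

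    In observational runs, $Z=(K_1x_1,\,x_2+K_2x_1)$ is a surjective linear function of $X$, which is uniform and independent of $W$.
    So $I(X;Z|W)=(d+e)\log q=\min(\gamma,\tau)$.
\end{proof}

\begin{theorem}\label{thm:perfect}
    If $\pi$ is a perfect channel, then every $\zeta \in I_{\pi}$ satisfies $\sum_{x,w} \pi(x,w)\zeta(x|x,w) \ge 2^{-\gamma}$.
    If the problem is regular and $\tau=c_X$, then equality is attained with $X$ uniform on $2^{c_X}$ values.
    For any model which strictly obeys $c$, and any function $\ell \ge 0$,
    \[
        \sum \ell\,\bz \ge 2^{-\gamma}\Big(\sum \ell^{1/3}\,\pi\Big)^3.
    \]
\end{theorem}
\begin{proof}
    For a perfect channel, $B=-\E\log\zeta(X|X,W)$. The first claim follows from theorem \ref{thm:bias} and Jensen's inequality.

    If $\tau=c_X$, apply lemma \ref{lem:model} with $e=m_X-d$. Then $e \ge t$, so $z_1=x_1$ and $z_2=\sigma$.
    Fix $\xi \in \F^e$, with $\xi \neq 0$ if $t>0$, and let $Z=(x_1+\phi\,\xi,\,\sigma)$.
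    In any run, $Z=X$ exactly when $\theta=0$ and $\sigma=x_2$.
    So $\pi$ is a perfect channel on $q^{m_X}$ values, and $\zeta(x|x,w)=q^{-g}=2^{-\gamma}$.

    For the last claim, H\"older's inequality and lemma \ref{lem:upper} give
    \[
        \sum \ell^{1/3}\pi = \sum_{\pi>0} \big(\pi\,\bz^{-1/3}\big)\big(\ell\,\bz\big)^{1/3}
        \le J(\pi\,\|\,\bz)^{2/3}\Big(\sum \ell\,\bz\Big)^{1/3} \le 2^{\gamma/3}\Big(\sum \ell\,\bz\Big)^{1/3}. \qedhere
    \]
\end{proof}

\section{Several Controlled Variables}
\label{sec:several}
The mechanism of $X$ in lemma \ref{lem:model} solves the equations for all of the loops at once.
With several controlled variables, there need not be a mechanism which sees all of the loops, and we meet a harder coding problem.

A \textbf{multiple-unicast network} is a directed acyclic graph with $n$ messages, each generated at one node and demanded by one receiver.
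It is \textbf{solvable} if for some $k \ge 2$, with messages from an alphabet of size $k$, each link can carry one letter of that alphabet, computed from what is available at its tail, so that every receiver recovers its message.
Li \cite{li} proved that solvability is undecidable for networks with general demands.
Dougherty and Zeger \cite{dougherty} gave an effective construction turning any such network into a multiple-unicast network which is solvable over the same alphabets.
So solvability of multiple-unicast networks is undecidable.

\begin{theorem}\label{thm:several}
    The following problem is undecidable.
    Given $G$, variables $X_1,\dots,X_n,Z$, and numbers $m_v \in \{0,1\}$ with $m_{X_i}=1$, decide whether for some integer $k \ge 2$ there is a model which strictly obeys the budget $c_v = m_v\log k$ and has $B = n \log k$.
\end{theorem}
\begin{proof}
    Given a multiple-unicast network, we build $G$ as follows.
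    There is a variable $U_i$ with no parents for each message. There is a variable for each link, whose parents are the messages and links available at its tail.
    Let $R_i$ be the tuple of variables available at receiver $i$.
    Add $X_i$ with parent $U_i$, add $T_i$ with parents $X_i$ and $R_i$, and add $Z$ with parents $T_1,\dots,T_n$.
    Let $m_v=0$ for $Z$ and the $T_i$, and let $m_v=1$ otherwise.

    Suppose that the network is solvable. Let the $U_i$ be uniform, let $X_i=U_i$, let $T_i$ indicate that $X_i$ differs from the message decoded from $R_i$, and let $Z=\max_i T_i$.
    Then $Z=0$ in observational runs and $\zeta(0|x)=k^{-n}$, so $B=n\log k$.

    Conversely, take a model as in the statement. In observational runs, each $T_i$ is constant and $Z$ is a constant $z_0$.
    Inequality \eqref{eq:manski} also holds for tuples, and gives $B \le H(X) \le n\log k$.
    Since equality holds, $X$ is uniform on a product of sets of size $k$, and $\zeta(z_0|x)=\pi(x)$ for each $x$ in this product.
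    So a value of the noise gives $Z=z_0$ under $\Do(x)$ only if it gives $X=x$ without intervention.

    We claim that $R_i$ determines $X_i$. Otherwise, some value $r$ of $R_i$ is observed with two values $a \neq a'$ of $X_i$.
    The noise of $T_i$ is independent of its parents, so $T_i$ takes its constant value on $(a',r)$ for every value of that noise.
    Take an observational run with $R_i=r$ and $X_i=a$, and intervene to set $X_i=a'$, keeping the other $X_j$ at their values in that run.
    No $T_j$ changes, so $Z=z_0$, which is a contradiction.

    Since $R_i$ does not depend on the noise of $X_i$, neither does $X_i$. So $X_i$ is a function of $U_i$.
    This function is a bijection on the support of $U_i$, because $X_i$ takes $k$ values and $U_i$ takes at most $k$. Hence $R_i$ determines $U_i$.
    Fixing the noises of the links now gives a solution of the network over an alphabet of size $k$.
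\end{proof}

\end{document}
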